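# Counting Answers to Connected Self-Join-Free Queries over a *DL-Lite* Knowledge Base

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under count semantics, the answer to a conjunctive query (CQ) over a knowledge base is its least number of matches in a model. We determine the data complexity of computing this number for connected CQs that repeat no role name, over *DL-Lite* TBoxes without role inclusions or number restrictions. The queries may be branching, cyclic or unrooted. For *DL-Lite*$_{pos}$, the problem is in TC⁰. For *DL-Lite*$_{core}$, which adds disjointness, it reduces to Exact Matching, and is therefore solvable in randomized polynomial time. For one fixed TBox and query, it is equivalent to Exact Matching under polynomial-time Turing reductions. Allowing repeated role names, number restrictions or disconnected queries makes counting coNP-hard, even without disjointness. The first two lower bounds hold for path queries. Unless P = NP, they refute the polynomial upper bound for connected linear CQs stated by Calvanese, Corman, Lanti and Razniewski (2020).

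## 1 Introduction

The size of a join is among the most common things to ask of a database. If the data is incomplete, and a knowledge base (KB) describes what is missing, one asks instead how large the join must be.

Consider counting delivery routes with the query

$$q()\leftarrow \mathsf{supplies}(u,x),\ \mathsf{shipsTo}(x,y),\ \mathsf{serves}(y,z)$$

under the axioms $\exists\mathsf{supplies}^-\equiv\exists\mathsf{shipsTo}$ and $\exists\mathsf{shipsTo}^-\equiv\exists\mathsf{serves}$. The data lists a factory with $\alpha\ge1$ suppliers and a depot that serves $\beta\ge1$ shops, but no shipment. If both have unknown partners, then $\alpha+\beta$ routes suffice. If the factory ships to the depot, then $\alpha\beta$ routes suffice. The answer is the smaller number. In a large dataset there are many such choices, and each affects the cost of others.

Calvanese et al. [2020] asked which queries make this problem tractable over *DL-Lite*, and which can be rewritten into queries over the data alone. They gave a rewriting for connected *rooted* queries, which contain a constant or an answer variable. For unrooted queries such as the one above, they proposed a boundary based on shape, with connected non-branching queries on the tractable side.

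We show that this boundary does not hold, and we prove another. For connected CQs without self-joins, meaning that no role name is repeated, we obtain the following in data complexity.

- Over *DL-Lite*$_{core}$, counting reduces to Exact Matching, whatever the shape of the query (Theorem 1).
- For a fixed such query and TBox, Exact Matching reduces to counting (Theorem 9). So all these counting problems are in P if and only if Exact Matching is, a question that goes back to 1982.
- Over *DL-Lite*$_{pos}$, counting is in TC⁰. Over *DL-Lite*$_{core}$, the same holds up to a constant additive error (Theorem 10).

Self-joins, number restrictions and disconnectedness each lead to coNP-hardness (Propositions 6–8). The first two do so already for paths.

## 2 Preliminaries and Problem Specification

**KBs.** A *role* is a role name $P$ or its inverse $P^-$. We regard $R(a,b)$ and $R^-(b,a)$ as the same *edge*. A *basic concept* $B$ is a concept name or has the form $\exists R$. A *DL-Lite*$_{pos}$ TBox consists of axioms $B\sqsubseteq B'$. The logic *DL-Lite*$_{core}$ also allows $B\sqsubseteq\neg B'$, and the superscript $\mathcal N^-$ allows $B\sqsubseteq{\ge_n}R$. A KB $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ consists of a TBox and an ABox. We assume standard names and consider only satisfiable KBs. Symbols that occur in neither the TBox nor the query are ignored.

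Let $\tau_R=\{B\mid\mathcal T\models\exists R^-\sqsubseteq B\}$. The *canonical model* of a *DL-Lite*$_{core}$ KB attaches trees of anonymous elements to the individuals. An element created as an $R$-successor is linked to its parent by that edge alone, and its basic concepts are those in $\tau_R$.

**Queries.** A *match* of a boolean CQ $q$ is a homomorphism from $q$ to an interpretation. The multigraph of $q$ has the terms as vertices and the role atoms as edges. We call $q$ *connected*, a *tree* or a *path* if this multigraph is one, and *linear* if all degrees are at most 2. We call $q$ *self-join-free* if no role name occurs twice. Concept names may be repeated. Answer variables are handled by substituting constants.

**Counting.** We write $\mathrm{certCard}(q,\mathcal K)$ for the least number of matches of $q$ in a model of $\mathcal K$. A model that attains it is *optimal*. The problem COUNT asks whether this number equals a given $k$, and COUNT$_\ge$ asks whether it is at least $k$. Throughout, $\mathcal T$ and $q$ are fixed, and constants may depend on them.

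We use two results of Bienvenu et al. [2020] about *DL-Lite*$_{core}$.

- **(K1)** Some optimal model has size polynomial in $|\mathcal A|$ (their Theorem 1).
- **(K2)** If $q$ is connected and contains a constant, which may be part of the input, then the canonical model is optimal and certCard is computable in TC⁰ (their Theorems 3 and 6).

**Exact Matching.** The input is a graph with red and blue edges and a number $k$. The question is whether some perfect matching has exactly $k$ red edges [Papadimitriou and Yannakakis, 1982]. This problem is in RP [Mulmuley et al., 1987].

**Rewritability.** Uniform TC⁰ coincides with first-order logic with counting, order and arithmetic [Barrington et al., 1990]. We take this logic as the target of rewriting. It is richer than the target language of Calvanese et al. [2020], but its evaluation is still in LogSpace.

## 3 Related Work

Count semantics is due to Kostylev and Reutter [2015], who proved coNP-completeness in data complexity. Rewritings for rooted queries were obtained by Nikolaou et al. [2019] under bag semantics, and by Calvanese et al. [2020] and Bienvenu et al. [2020] under count semantics. All rely on the optimality of a canonical model. This fails in our opening example when $\alpha=1$.

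The closest result is that of Bienvenu et al. [2021] on queries with a single atom. They prove TC⁰ membership for *DL-Lite*$_{core}$. With role inclusions, they find coNP-hard cases and cases equivalent to maximum matching. The idea of pairing unmet requirements $\exists R$ and $\exists R^-$ comes from their work. Our task is to control how such pairings interact across the atoms of a join.

Proposition 1 of Calvanese et al. [2020] states that COUNT is in P for connected linear CQs, in a logic that contains *DL-Lite*$_{pos}^{\mathcal N^-}$. Its proof sketch asserts that matches can be merged optimally without creating new ones. Propositions 6 and 7 below each contradict that proposition unless P = NP. They do not affect that paper's results on rooted queries.

Excluding self-joins is a standard restriction elsewhere in database theory, for instance for probabilistic databases [Dalvi and Suciu, 2007]. For Exact Matching, recent preprints report deterministic algorithms that take polynomial time on bipartite graphs [Du, 2026] and subexponential time in general [Goel, 2026]. We use neither.

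## 4 Tractability and Intractability

**Theorem 1.** *Let $\mathcal T$ be a DL-Lite$_{core}$ TBox and $q$ a connected self-join-free CQ. Then certCard is computable in polynomial time with an oracle for Exact Matching, and hence in randomized polynomial time. If $q$ is linear, it is computable in deterministic polynomial time.*

The proof takes Sections 4.1–4.4. After a bounded number of edges has been guessed, an optimal model can be described by a pairing of unmet requirements. In terms of our example, only pairs with $\alpha\beta\le\alpha+\beta$ are needed. The tie $\alpha=\beta=2$ is what gives rise to a matching problem.

### 4.1 Reduction to Trees

By (K2), we may assume that $q$ has no constants. We may also assume that its roles are satisfiable, since otherwise the count is 0.

Suppose that some variable $x$ is mapped to an individual by every match in the canonical model. Then

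$$\mathrm{certCard}(q,\mathcal K)=\sum_a\mathrm{certCard}(q[x/a],\mathcal K),$$

where $a$ ranges over the individuals of $\mathcal A$. Indeed, the sum is a lower bound in every model, and by (K2) the canonical model attains it. So this case is in TC⁰.

This covers every $q$ with a cycle. The atoms of the cycle have distinct role names, so their images form a closed trail. An edge at an anonymous element is a bridge, and lies on no closed trail.

Now let $q$ be a tree. Each role atom gives two mutually inverse *roles of $q$*. Each such role $R$ leads from a variable $s(R)$ to a variable $t(R)$. Let $q_R$ be the component of $s(R)$ after the atom is removed. Recursively, call $R$ *safe* if

- $\tau_R$ contains every concept name that $q$ requires of $t(R)$, and
- every role $S\ne R^-$ that leaves $t(R)$ is safe and satisfies $\exists S\in\tau_R$.

Put $g(R)=1$ if $R$ is safe, and $g(R)=0$ otherwise.

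Suppose a match in the canonical model sends $R$ from an element to an anonymous child. The other roles leaving $t(R)$ have different names, so they go to children of that child. By induction, $R$ is safe. An atom with no safe direction is therefore always mapped to an ABox edge, and the case above applies.

So assume that every role atom has a safe direction. Choose a safe $R$ with $q_{R^-}$ largest, and root $q$ at $r=s(R)$. If there is no role atom, let $r$ be the only variable. By maximality, all roles leaving $r$ are safe. Hence all *downward* roles are safe.

An atom and its two roles are *strong* if both directions are safe. The remaining downward roles are *weak*. By the definition of safety, every atom above a strong atom is strong. Thus the strong atoms form a subtree at $r$.

### 4.2 Counting in Incomplete Models

A *type* is the set of basic concepts satisfied by some element of some model of $\mathcal T$. A *structure* $M$ is a finite set of typed elements with edges, such that each edge $R(a,b)$ has $\exists R$ in the type of $a$ and $\exists R^-$ in the type of $b$. It *extends* $\mathcal A$ if it contains all assertions of $\mathcal A$. Its other edges are then *new*.

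An *$R$-port* is a pair $(a,R)$ with $\exists R$ in the type of $a$. Its edges are those of the form $R(a,b)$. A port is *open* if it has no edge, and *private* if it has exactly one. The structures without open ports are the finite models of $\mathcal T$. Adding or deleting edges never changes types.

A *trace* is a homomorphism $h$ into $M$ from the restriction of $q$ to a nonempty connected set $D$ of variables, subject to one condition. Whenever $s(R)\in D$ and $t(R)\notin D$, the role $R$ must be safe and $(h(s(R)),R)$ must be an open port. These ports are the *exits* of $h$. Let $N(M)$ be the number of traces. In a model, the traces are exactly the matches.

Traces of $q_R$ are defined likewise. The *weight* $w(a,R)$ is the number of traces of $q_R$ that map $s(R)$ to $a$. It is 0 if $a$ lacks a concept name required of $s(R)$. Otherwise

$$w(a,R)=\prod_{S\ne R,\ s(S)=s(R)}\begin{cases}g(S)&\text{if $(a,S)$ is an open port,}\\ \sum_{S(a,b)}w(b,S^-)&\text{otherwise.}\end{cases}\tag{1}$$

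Induction on (1) gives two facts.

- **(W1)** Every port $(b,R^-)$ has weight at least $g(R)$.
- **(W2)** Deleting edges increases no weight.

Sorting the traces by which ends of the atom of $R$ they contain, we obtain

$$N(M)=\sum_{R(a,b)}w(a,R)\,w(b,R^-)+g(R)\!\!\sum_{(a,R)\text{ open}}\!\!w(a,R)+g(R^-)\!\!\sum_{(b,R^-)\text{ open}}\!\!w(b,R^-)+N',\tag{2}$$

where $N'$ counts the traces that contain neither end. Since $q$ is self-join-free, neither $N'$ nor the weights in (2) depend on the $R$-edges.

For an edge $e=R(a,b)$, write $\alpha=w(a,R)$ and $\beta=w(b,R^-)$. Let $\varepsilon,\varepsilon'\in\{0,1\}$ indicate whether $(a,R)$ and $(b,R^-)$, respectively, are private. By (2), deleting $e$ decreases $N$ by

$$\delta(e)=\begin{cases}\alpha(\beta-\varepsilon)&\text{if $R$ is weak,}\\ \alpha\beta-\varepsilon\alpha-\varepsilon'\beta&\text{if $R$ is strong.}\end{cases}\tag{3}$$

For a strong edge with two private ports, $\delta(e)=(\alpha-1)(\beta-1)-1$. Edges of roles outside $q$ do not affect $N$.

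**Lemma 2.** *There is a constant $c$ such that every structure $M$ is contained in a model of $\mathcal T$ with at most $N(M)+c$ matches.*

*Proof.* Let $G$ have an element $d_R$ of type $\tau_R$ for each satisfiable role $R$, and an edge $R(d,d_R)$ for each port $(d,R)$. Then $G$ is a model. For $S\ne R^-$, the only possible $S$-successor of $d_R$ is $d_S$. So (1) gives $w(d_R,R^-)=g(R)$ for the roles of $q$.

For each satisfiable role $R$ in turn, add a disjoint copy of $G$ and join all open $R$-ports to its element $d_R$. By (2), each round increases $N$ by exactly $N(G)$. ∎

### 4.3 A Normal Form for Optimal Models

A *node* is a pair $(a,v)$ of an element and a variable. It is *full* if the type of $a$ contains the concept names required of $v$, and contains $\exists R$ for every $R$ leaving $v$. If $R$ is safe and $(b,R^-)$ is a port, then $(b,t(R))$ is full.

In a model, $(a,v)$ is *live* if some match maps $v$ to $a$. From (W1) we get:

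- **(L)** The node $(a,r)$ is live iff it is full. For an edge $R(a,b)$ with $R$ downward, $(a,s(R))$ is live iff $w(a,R)>0$. In that case $(b,t(R))$ is live too.

Consider a structure $M_0$ in which some roles $R$ of $q$ are assigned a non-open $R^-$-port, called the *hub of $R$*. The hub will serve as a common witness for open $R$-ports. Three notions track which nodes will be live.

- A *source* is a full node $(a,r)$, or a node $(b,t(R))$ with $R$ downward such that one of the following holds:
  - $(b,R^-)$ is the hub of $R$;
  - $(b,R^-)$ is open, and $R$ is strong or $R^-$ has no hub.
- A node is *reachable* if it is obtained from a source by zero or more steps from $(a,s(R))$ to $(b,t(R))$, where $R$ is downward and $R(a,b)$ is an edge of $M_0$.
- For weak $R$, an $R$-port is *idle* if it is the hub of $R^-$, or if it is open and $R$ has no hub.

We call $M_0$ with its hubs a *frame* if it extends $\mathcal A$ and satisfies the following.

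- **(F0)** Every role that has a port has an edge.
- **(F1)** The hub of a safe role $R$, if present, has weight 1. Let $h$ be the one trace counted by this weight. For every strong role $S$ of $q_{R^-}$ that points away from $t(R)$ and starts in the domain of $h$, the port $(h(s(S)),S)$ is neither open nor a hub.
- **(F2)** If $(a,R)$ is idle, then $(a,s(R))$ is not reachable.
- **(F3)** If $R$ is weak and $R^-$ has no hub, then all open $R^-$-ports have weight 1, and there are at least as many open $R$-ports as open $R^-$-ports.

A *pairing* $\Pi$ is a set of strong edges, each joining two open ports of $M_0$, in which no port is used twice. It is *complete* if it uses all open $R$-ports for every strong $R$ without a hub. It is *light* if, in $M_0+\Pi$, each of its edges has a port of weight 1 or two ports of weight 2.

**Lemma 3.** *For every frame $M_0$ and complete pairing $\Pi$, some model of $\mathcal K$ has exactly $N(M_0+\Pi)$ matches.*

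*Proof.* Extend $M_0+\Pi$ in two steps.

1. For each weak $R$ such that $R^-$ has no hub, join the open $R^-$-ports to distinct open $R$-ports. This is possible by (F3).
2. For every role $R$, join each remaining open $R$-port to the hub of $R$. If there is no hub, use any $R^-$-port that is non-open in $M_0$, which exists by (F0). This happens only for idle ports and for roles outside $q$.

The result is a model, in which every port that was open in $M_0$ is private.

We show, from the root downward, that live nodes are reachable. At $r$ this follows from (L). A live node $(b,t(R))$ has an edge $R(a,b)$ with $(a,s(R))$ live, and hence reachable. If this edge is in $M_0$, we are done. Otherwise, note that $(a,R)$ is not idle, by (F2). So the edge belongs to $\Pi$, or comes from step 1, or ends in the hub of $R$, or joins an open strong port $(b,R^-)$ to the hub of $R^-$. In each case $(b,t(R))$ is a source. This proves the claim. By (F2) and (L), idle ports therefore have weight 0 in the model.

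We now delete the edges of steps 1 and 2 without changing $N$. Roles outside $q$ do not matter. Treat the weak roles $R$ from the leaves upward. When $R$ is treated, each $R^-$-port has the same weight as in $M_0$. An added $R$-edge either starts at an idle port, so that $\alpha=0$, or has $\beta=\varepsilon=1$, by (F1) or (F3). Thus $\delta=0$.

The edges left to delete join a strong $R$-port to the hub of $R$. By (F1), no port met in evaluating (1) at this hub now has an edge outside $M_0$. So the hub has weight 1. Hence $\beta=\varepsilon=1$ and $\varepsilon'=0$, and again $\delta=0$. ∎

**Lemma 4.** *There are a frame $M_0$, with polynomially many elements and a bounded number of new edges, and a complete light pairing $\Pi$, such that $N(M_0+\Pi)=\mathrm{certCard}(q,\mathcal K)$. If $\mathcal T$ is in DL-Lite$_{pos}$, every edge of $\Pi$ can be required to have a port of weight 1.*

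*Proof.* Take an optimal model $M$ of polynomial size, by (K1). After deleting redundant edges, we may assume that every new edge has a private port.

*An extra step for DL-Lite$_{pos}$.* Suppose a new strong edge $R(a,b)$ has two private ports and $\alpha,\beta\ge2$. Delete it, which does not increase $N$. Add an element $o$ whose type contains all basic concepts, with a loop for every role name except that of $R$. This is allowed because there are no disjointness axioms, and it adds two traces. Then add $R(a,o)$ and $R(o,b)$, each of which has $\delta=-1$.

We again have an optimal model. No old weight has increased, and each added strong edge has a port of weight 1. All added edges have private ports. So polynomially many such steps remove all edges of this kind.

*Few edges are bad.* Call a new edge of a role of $q$ *bad* if $\delta>0$ in $M$, and *good* otherwise. Fix a role name. For each non-private port all of whose edges are bad, spare one of these edges. Consider deleting all other bad edges with this role name.

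Each bad edge has at most one non-private port, so at least half of them are deleted. No non-private port becomes open, so by (2), $N$ falls by the sum of their values $\delta$. By Lemma 2 and optimality, it falls by at most $c$. Hence $M$ has at most $2c$ bad edges per role name.

By (3), a good edge $R(a,b)$ has the following properties.

- If $R$ is weak, then $\alpha=0$ or $\beta=\varepsilon=1$.
- If $R$ is strong and $\varepsilon'=0$, then $\beta=\varepsilon=1$.
- If $R$ is strong and $\varepsilon=\varepsilon'=1$, then $\alpha=1$, or $\beta=1$, or $\alpha=\beta=2$.

*The frame.* Choose hubs in $M$ as follows, whenever a candidate exists.

- For strong $R$, the hub of $R$ is a non-private port $(b,R^-)$ of a good edge.
- For weak $R$, the hub of $R$ is the port $(b,R^-)$ of a good edge with $\alpha>0$.
- For weak $R$, the hub of $R^-$ is an $R$-port of weight 0.

Hubs of the first two kinds have weight 1. Let $M_0$ have the elements and types of $M$. It keeps the edges of $\mathcal A$, the bad edges, one edge of each nonempty role, and one edge of each hub. For each strong $R$ with a hub, it also keeps the edges of the unique match of $q_{R^-}$ at that hub. The number of new edges is bounded, and (F0) holds.

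For (F1), the weights remain 1 by (W1) and (W2). If $R$ is weak, then $q_{R^-}$ has no strong role. If $R$ is strong, the ports named in (F1) keep their edges. They are private in $M$, because the hub has weight 1 and all the roles followed are safe. Hubs of strong roles are not private in $M$, so these ports are not hubs.

For (F2), all sources are live in $M$, by (L), (W1) and the choice of hubs. Here we use that all $R$-ports have positive weight if $R$ is weak and $R^-$ has no hub. So all reachable nodes are live. On the other hand, idle ports have weight 0 in $M$. For the hub of $R^-$ this holds by choice. Any other idle port has a good edge, and $\alpha>0$ would have given $R$ a hub.

For (F3), each open port $(b,R^-)$ has a good edge $R(a,b)$ in $M$ with $\alpha>0$. Hence $\beta=\varepsilon=1$. The ports $(a,R)$ obtained in this way are distinct and are open in $M_0$.

*The pairing.* Starting from $M$, we delete edges that are not in $M_0$. First delete those of roles outside $q$ and those of weak roles. Then, as long as some remaining strong edge $R(a,b)$ outside $M_0$ has a non-private port $(b,R^-)$, delete it. In this situation $R$ has a hub. By the properties of good edges, (W1) and (W2), no deletion changes $N$.

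The remaining edges outside $M_0$ have two private ports, so they form a pairing $\Pi$. A strong $R$-port has become open only if $R$ has a hub, so $\Pi$ is complete. The claims about weights hold in $M$, and they persist by (W1) and (W2). ∎

### 4.4 From Pairings to Matchings

The weights in $M_0+\Pi$ depend on $\Pi$. We now replace them by labels that can be checked within $M_0$.

Let $M_0$ be any structure and $H$ its set of traces. For an open strong port $p$, let $H(p)$ be the set of traces with exit $p$. It is nonempty by (W1). Call $p$ *simple* if $|H(p)|=1$.

Given a pairing $\Pi$, let $\bar w(p)$ be the weight in $M_0+\Pi$ of the partner of $p$, or 1 if $p$ is unpaired. Cutting each trace at the first edges of $\Pi$ that it uses, we see that in $M_0+\Pi$

$$w(p)=\sum_{h\in H(p)}\ \prod_{p'\ne p\text{ a strong exit of }h}\bar w(p').\tag{4}$$

A *labelling* gives each open strong port one of the labels $11$, $1{*}$, ${*}1$ and $22$. The first symbol describes $w$, the second describes $\bar w$, and $*$ stands for any value. A labelling is *valid* if ports labelled $11$ or $1{*}$ are simple and, for each $h\in H$, the strong exits of $h$ not labelled ${*}1$ form one of these patterns:

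- **(a)** any number of ports labelled $11$, possibly none;
- **(b)** one port labelled $1{*}$;
- **(c)** two simple ports labelled $22$;
- **(d)** one port $p$ labelled $22$, with $|H(p)|=2$.

A pairing *fits* the labelling if it only joins $11$ to $11$, $1{*}$ to ${*}1$, and $22$ to $22$, and all unpaired ports have label ${*}1$. Let $n_\lambda$ be the number of ports labelled $\lambda$, and $n_{\rm c}$ the number of traces with pattern (c).

**Lemma 5.** *Every light pairing fits a valid labelling. The label $22$ is not needed if each edge of the pairing has a port of weight 1. Conversely, every pairing $\Pi$ that fits a valid labelling satisfies*

$$N(M_0+\Pi)=|H|-\tfrac12n_{11}-n_{1*}-n_{\rm c}.\tag{5}$$

*Proof.* Given a light pairing, label both ports of an edge $11$ if both weights are 1, and $22$ if both are 2. On every other edge, give the port of weight 1 the label $1{*}$. All remaining ports get ${*}1$. By (4), ports of weight 1 are simple.

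If all strong exits of $h$ have $\bar w=1$, we get pattern (a). Otherwise let $p$ be an exit with $\bar w(p)\ge2$. By (4), the other strong exits have weight at least 2, so their labels are ${*}1$ or $22$. There are three cases.

- If $p$ has label $1{*}$, then $w(p)=1$ forces pattern (b).
- If $p$ has label $22$ and is not simple, then $w(p)=2$ forces pattern (d).
- If $p$ has label $22$ and is simple, then exactly one other exit $p'$ has label $22$. The trace $h$ already contributes 2 to $w(p')$, so $p'$ is simple. This is pattern (c).

For the converse, let $\Pi$ fit a valid labelling. Then $R$-ports labelled $11$ or $1{*}$ have weight 1, and those labelled $22$ have weight 2. This follows from (4) by induction on the size of $q_R$, because the partners that occur in (4) have strictly smaller subqueries.

Link two ports labelled $22$ if they are paired, or if they are the two ports of a pattern (c). There is no cycle, since following one link of each kind strictly shrinks the subquery. So each component is a chain of $j$ edges of $\Pi$ and $j-1$ traces with pattern (c), for some $j$.

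Delete the edges of one chain in order. The first has weights 2 and 2, so $\delta=0$. By (4), each later edge has a port of weight 1 when its turn comes, so $\delta=-1$. Relabel the ports of the chain ${*}1$, which preserves validity, and go on to the next chain.

When no chain is left, $\frac12n_{11}+n_{1*}$ edges remain. Each has a port of weight 1, so each is deleted with $\delta=-1$. We end at $N(M_0)=|H|$, which proves (5). ∎

*Proof of Theorem 1.* By Lemmas 3–5, certCard is the minimum of (5) over all frames within the bounds of Lemma 4 and all valid labellings that some complete pairing fits. Let $n_\lambda(R)$ count the $R$-ports labelled $\lambda$. Such a pairing exists iff, for every strong $R$,

$$n_{11}(R)=n_{11}(R^-),\qquad n_{22}(R)=n_{22}(R^-),\qquad n_{*1}(R)\ge n_{1*}(R^-),\tag{6}$$

with equality in the last condition if $R$ has no hub.

Enumerate the polynomially many choices of domain size, new edges and hubs. It remains to choose types and labels. We use repeatedly that an edge $R(a,b)$ with $R$ safe makes $(b,t(R))$ full, whatever the types are.

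*The frame conditions separate.* Compatibility with $\mathcal A$ and with the edges restricts each type individually, and so does (F0). For safe $R$, the weight of a port $(b,R^-)$ does not depend on the types. So (F1) is independent of the types, and the weight condition in (F3) restricts each type individually.

A violation of (F2) is a path from a source $(a,v)$ to a node with an idle port. If the path is nonempty, its last node is full whatever the types are. So whether a violation starts at $a$ depends only on the type of $a$.

Thus each element has a list of allowed types. The only other frame condition is the inequality in (F3).

*The traces separate.* Call a trace *rigid* if its domain contains a strong atom. Every variable of that domain is then the target of a safe role within it. So the rigid traces and their exits do not depend on the types.

Any other trace $h$ *belongs to* the element $h(v)$, where $v$ is the topmost variable of its domain. Its other variables are targets of weak roles. So the traces that belong to $a$ depend only on the type of $a$, and all their strong exits are ports of $a$.

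Let $p=(a,R)$ be an open strong port. If $a$ has an $S$-edge for some strong $S$ leaving $s(R)$, then all traces in $H(p)$ are rigid. Otherwise they all belong to $a$, since the strong atoms form a subtree.

*The graph.* Build a multigraph $\Gamma$ whose vertices are the elements and the rigid traces.

- An element has a loop for each choice of an allowed type together with a valid labelling of the strong exits of the traces that belong to it.
- A rigid trace has a loop for each labelling of its strong exits with pattern (a), (b) or (c) in which all non-simple exits get ${*}1$.
- Each port $p$ for which $H(p)$ consists of two rigid traces gives an edge between them. This edge stands for the label $22$ on $p$ and the label ${*}1$ on their other strong exits.

The choices of allowed types with a valid labelling correspond exactly to the sets of edges and loops that cover each vertex once.

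Attach a vector to each edge and loop. It records its contribution to $n_{\rm c}$ and to each $n_\lambda(R)$ with $\lambda\ne{*}1$. The loop of an element also records its open ports, by role, and the number of traces that belong to it. The sum of the vectors of a cover determines (5), (6) and the inequality in (F3). The dimension is constant and the entries are polynomially bounded. So it suffices to test polynomially many vectors for being such a sum.

Each test reduces to Exact Matching by standard gadgets. Read the vectors as integer weights, in a base larger than every coordinate sum. Add a loopless copy of $\Gamma$ with weights 0, and replace each loop by an edge to the copy of its vertex. Finally, replace each edge of weight $m$ by a path with $2m+3$ edges, in which $m$ of the odd-numbered edges are red and all other edges are blue.

If $q$ is linear, a trace has at most two exits. Apart from its loops, $\Gamma$ is then a disjoint union of paths and cycles. Dynamic programming along them lists all attainable sums in polynomial time. ∎

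### 4.5 Intractability

Each of the next three reductions starts from an NP-complete problem. It produces an ABox and a number $K$ such that certCard is at least $K$, with equality exactly for positive instances. So each shows that COUNT$_\ge$ is coNP-hard and that COUNT is NP-hard.

**Proposition 6.** *COUNT$_\ge$ is coNP-hard for a fixed DL-Lite$_{pos}$ TBox and a fixed path query with self-joins.*

*Proof.* The TBox contains $\exists S\sqsubseteq\exists S'$ for all $S,S'$ among $P,R,E_1,\dots,E_5$ and their inverses. The query is the path labelled

$$S_1\cdots S_{21}=P\,(RE_1R^-)\,P\,(RE_2R^-)\,P\cdots P\,(RE_5R^-)\,P.$$

We reduce from Independent Set in graphs of maximum degree 3 [Garey et al., 1976]. Let $V$ be the vertex set and $k\le|V|$ the required size. Partition the edges greedily into matchings $F_1,\dots,F_5$. Let $V'$ be a copy of $V$. The permutation $\pi_i$ of $V\cup V'$ swaps $u$ with $v$ and $u'$ with $v'$ for each $uv\in F_i$. It swaps $v$ with $v'$ if $F_i$ does not cover $v$.

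The individuals are the pairs in $(V\cup V')\times\mathbb Z_5$, whose second component we call the *layer*. Identify $V$ with $V\times\{0\}$, and call any $k$ of its members *tokens*. The ABox contains

- $E_i((d,j),(\pi_id,j))$ and $P((d,j),(d,j+1))$ for all $d,i,j$;
- $R(a,a)$ for all individuals $a\notin V$;
- $P(t,t)$ for all tokens $t$.

Take a finite model and discard the elements without edges, leaving $n$ elements. Let $\alpha_j(a)\ge1$ count the walks labelled $S_1\cdots S_j$ that end in $a$. Let $\deg_S(a)\ge1$ count the $S$-successors of $a$. By telescoping, the number of matches is

$$n+\sum_{j=1}^{21}\sum_a\alpha_{j-1}(a)\,\bigl(\deg_{S_j}(a)-1\bigr).$$

Tokens have two $P$-successors in the ABox, so this is at least $K=10|V|+6k$.

Suppose equality holds. Then there are no additional elements and $R$ is a permutation, which must map $V$ onto $V$. Moreover, $\alpha_{j-1}(t)=1$ whenever $t$ is a token and $S_j=P$. If the $R$-images of tokens $t,t'$ were joined by an edge of $F_i$, then $RE_iR^-$ would lead from $t$ to $t'$. Since $t$ has two $P$-predecessors, at least two walks would reach $t'$ just before the next $P$. So the $R$-images of the tokens are independent.

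Conversely, complete $R$ by a permutation of $V$ that maps the tokens onto an independent set. This gives a model. Start at a token just before an occurrence of $P$, and read the query backward. Such a walk can branch only at a $P$-step from a token. By independence, its first $P$-step starts at a non-token. The later ones, at most four, start in layers $-1,\dots,-4$, which contain no tokens. So the walk is unique, and there are $K$ matches. ∎

With number restrictions, self-joins are not needed for hardness.

**Proposition 7.** *Let $q$ be any constant-free, self-join-free tree query that contains a path of five role atoms. Then COUNT$_\ge$ is coNP-hard for $q$ and a fixed DL-Lite$_{pos}^{\mathcal N^-}$ TBox.*

*Proof.* First let $q$ be the path labelled $P\,R\,E\,S\,Q$. The TBox is

$$\exists P^-\equiv\exists R,\quad\exists R^-\equiv\exists E,\quad\exists E^-\equiv\exists S,\quad\exists S^-\equiv\exists Q,\quad\exists E\sqsubseteq{\ge_3}E,\quad\exists E^-\sqsubseteq{\ge_2}E^-.$$

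Minimum Bisection is NP-hard for cubic graphs [Bui et al., 1987]. In a cubic graph with $2k$ vertices, a set of $k$ vertices that spans $l$ edges has $3k-2l$ outgoing edges. So it is NP-complete to decide whether one can choose $k$ vertices and $l$ edges with no incidence between them.

The ABox contains $E(v,e)$ for each of the $6k$ incidences. It also has $k$ left tokens with two $P$-predecessors each, and $l$ right tokens with two $Q$-successors each.

Consider a model with finitely many matches. For an edge $E(y,z)$, let $\alpha(y)\ge1$ count the $PR$-paths into $y$, and let $\beta(z)\ge1$ count the $SQ$-paths out of $z$. The number of matches is

$$\sum_{E(y,z)}\Bigl(1+(\alpha(y)-1)+(\beta(z)-1)+(\alpha(y)-1)(\beta(z)-1)\Bigr).$$

Assign each left token to one of its $R$-successors. An element $y$ that receives $t\ge1$ tokens contributes at least $3(2t-1)\ge3t$ to the second summand, with equality only if $t=1$. Right tokens are symmetric, with 2 in place of 3. So there are at least $K=6k+3k+2l$ matches.

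Equality forces $E$ to have no new edges. It also forces the tokens to be assigned to $k$ distinct vertices and $l$ distinct edges, with no incidence between them. Conversely, given such a choice, attach the tokens accordingly and give every other vertex or edge one fresh path. This model has $K$ matches.

For general $q$, direct the other atoms away from the path. For each variable $v$, choose a role $U$ that enters $v$, taking a path role if $v$ is on the path. Add $\exists U^-\sqsubseteq A$ for each atom $A(v)$, and add $\exists U^-\sqsubseteq\exists U'$ for each off-path role $U'$ directed out of $v$. Every match of the path now extends to $q$. If the new axioms are satisfied with one fresh successor per requirement, the extension is unique. So certCard is unchanged. ∎

The last reduction adapts the colour-counting idea of Kostylev and Reutter [2015].

**Proposition 8.** *COUNT$_\ge$ is coNP-hard for a fixed DL-Lite$_{pos}$ TBox and a fixed self-join-free CQ with two components.*

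*Proof.* Take $q()\leftarrow C(u),E(x,y),R(x,z),S(y,z)$ with the axioms $\exists E\sqsubseteq\exists R$, $\exists E^-\sqsubseteq\exists S$, $\exists R^-\sqsubseteq C$ and $\exists S^-\sqsubseteq C$.

It is NP-complete to decide whether a partial 3-colouring of a bipartite graph can be extended [Kratochvíl, 1993]. Encode the graph by $E$-edges from left to right. Encode the given colours by $R$-edges on the left and $S$-edges on the right. Add $C(1),C(2),C(3)$, and add $E(a,b),R(a,1),S(b,1)$ for fresh $a,b$.

The number of matches is the size of $C$ times the number of matches of the triangle, so it is at least $K=3$. A model has three matches iff it has no fourth colour and no monochromatic edge other than $E(a,b)$. Such a model exists iff the colouring can be extended. ∎

## 5 Rewritability and Non-rewritability

The oracle in Theorem 1 cannot be replaced by an easier one.

**Theorem 9.** *There are a DL-Lite$_{core}$ TBox and a self-join-free tree query such that Exact Matching reduces to COUNT by a logspace disjunctive reduction.*

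*Proof.* We first pass to properly edge-coloured graphs. Take an instance of Exact Matching with target $k$ and no isolated vertex. Replace each vertex of degree $d$ by a path on $2d-1$ vertices, and attach its $d$ edges to the $d$ odd positions, one each. Call the result $G$. A perfect matching of $G$ uses exactly one original edge at each path, and any one can be used.

Colour the path edges alternately 1 and 2, the red edges 3, and the blue edges 4. Adjacent edges then have different colours. The instance is positive iff, for some $k_1,\dots,k_4$ with $k_3=k$ and $\sum_i k_i=|V(G)|/2$, some matching of $G$ has exactly $k_i$ edges of each colour $i$. We express each of these polynomially many questions as an instance of COUNT.

With $i$ ranging over $1,\dots,4$, the query consists of the atoms

$$L(x,x'),\quad P_i(x,y_i),\quad R_i(y_i,z_i),\quad Q_i(z_i,u_i).$$

The TBox makes $X,Y_1,\dots,Y_4$ pairwise disjoint, and contains

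$$X\equiv\exists L\equiv\exists P_i,\quad Y_i\equiv\exists P_i^-\equiv\exists R_i,\quad\exists R_i^-\equiv\exists Q_i,\quad X\sqsubseteq\exists L^-,\quad Y_i\sqsubseteq\exists L^-.$$

The individuals are the vertices and edges of $G$, auxiliary names $o,b_i,c_i,f,f'$, and $k_i$ *tokens* of each colour $i$. The ABox contains

- $P_i(v,e)$ if $e$ is the edge of colour $i$ at the vertex $v$, and $P_i(v,b_i)$ if there is no such edge;
- $P_i(o,b_i)$, $R_i(b_i,c_i)$ and $Q_i(c_i,f)$;
- $Q_i(t,f)$ and $Q_i(t,f')$ for each token $t$ of colour $i$;
- $L(v,v)$ for each vertex, $L(o,e)$ for each edge, $L(o,o)$ and $L(o,b_i)$.

Let $\ell_0$ be the number of $L$-assertions, and put $K=\ell_0+2\sum_ik_i$.

Given a matching as required, join its edges of colour $i$ by $R_i$ to distinct tokens of that colour. Join the other edges of colour $i$ to $c_i$. This yields a model. Each $L$-assertion lies on exactly one match, except that $L(v,v)$ lies on two if $v$ is covered. So there are $K$ matches.

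Now take any finite model. For $a\in X$, let $\ell(a)$, $p_i(a)$ and $m_i(a)$ count the $L$-edges, the $P_i$-edges and the $P_iR_iQ_i$-paths that leave $a$. For $b\in Y_i$, let $j(b)$ count its $P_i$-predecessors and $d(b)$ the $R_iQ_i$-paths that leave it. All these numbers are positive. The number of matches is

$$\begin{aligned}\sum_a\ell(a)\prod_im_i(a)&\ \ge\ \sum_a\Bigl(\ell(a)+\sum_i(m_i(a)-1)\Bigr)\\&\ =\ \sum_a\ell(a)+\sum_{a,i}(p_i(a)-1)+\sum_bj(b)\,(d(b)-1).\end{aligned}\tag{7}$$

Equality holds only if each product has at most one factor greater than 1.

Call a member of $X$ or of some $Y_i$ *extra* if it has no incoming $L$-edge in the ABox. Each extra element needs a new incoming $L$-edge. By disjointness, $\sum_a\ell(a)$ is at least $\ell_0$ plus the number of extra members of $X$ plus the numbers of extra members of the $Y_i$.

Assign each token of colour $i$ to one of its $R_i$-predecessors. Suppose that $b$ receives $t\ge1$ tokens, so that $d(b)\ge2t$. Then $b$ contributes at least $2t$ to (7):

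- If $b$ is extra, it contributes at least $1+(2t-1)$, counting its $L$-edge.
- If $b=b_i$, then $d(b)\ge2t+1$.
- If $b$ is an edge of $G$, then $j(b)\ge2$. It contributes at least $2(2t-1)$, which exceeds $2t$ unless $t=1$.

So every finite model has at least $K$ matches, and by (K1) every model does.

Suppose there are exactly $K$. Then $X$ has no extra member, and all $p_i(a)$ equal 1. So there is no new $P_i$-edge, and no $Y_i$ has an extra member. Since $\ell(o)>1$, we have $m_i(o)=1$, so $b_i$ receives no token. The tokens are therefore assigned to distinct edges of $G$ of their own colours. No two of these edges share a vertex, because its product in (7) would have two factors greater than 1. They form the required matching. ∎

Perfect matching is NL-hard [Chandra et al., 1984]. So unless LogSpace = NL, this query has no rewriting into a language whose evaluation is in LogSpace. The obstacle disappears if we drop disjointness or accept a constant error.

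**Theorem 10.** *Let $q$ be a connected self-join-free CQ.*

1. *For every DL-Lite$_{pos}$ TBox, certCard is computable in TC⁰.*
2. *For every DL-Lite$_{core}$ TBox, a number $N^*$ with $N^*\le\mathrm{certCard}(q,\mathcal K)\le N^*+c$ is computable in TC⁰. The constant $c$ depends only on $\mathcal T$ and $q$.*

*Proof.* The cases set aside in Section 4.1 are already in TC⁰.

(1) By Lemmas 4 and 5, the label $22$ is not needed. The graph $\Gamma$ then has only loops, and each vertex chooses one independently. All coordinates of the vectors are bounded by constants, except for the number of traces that belong to an element. Call that coordinate the *cost*. The other coordinates range over a fixed finite set $J$.

Let $C$ be a polynomial bound that exceeds every possible total cost. For a vertex $i$ and $j\in J$, let $c_{ij}$ be the least cost of a loop at $i$ with value $j$, or $C$ if there is none.

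Enumerate the polynomially many tuples $(\nu_j)_{j\in J}$ that say how many vertices choose each value. Such a tuple determines (6), the inequality in (F3), and all of (5) except the total cost. Minimizing that cost is a transportation problem. By linear programming duality and total unimodularity, its optimum is

$$\max_{\mu\in\{0,\dots,C\}^J}\Bigl(\sum_j\nu_j\mu_j+\sum_i\min_j(c_{ij}-\mu_j)\Bigr).$$

To justify the range of $\mu$, take an optimal integer dual solution $(u,\mu)$. We may set $\mu_j=\min_i(c_{ij}-u_i)$. The $\mu_j$ then differ by at most $C$, and a common shift puts them into $[0,C]$.

Discard the tuples whose optimum is at least $C$, and those that violate (6) or (F3). Return the least value of (5) over the remaining tuples and over all choices of domain, edges and hubs. The computation nests a constant number of sums, minima and maxima, each over polynomially many polynomially bounded numbers. So it is in uniform TC⁰.

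(2) Let $N^*$ be the minimum of $N(M)$ over all structures that extend $\mathcal A$ and respect the size bound of (K1). The two inequalities follow from (K1) and Lemma 2.

Take a minimizer with the fewest edges. All its new edges have $\delta<0$. By (3), they are strong, have two private ports, and have a port of weight 1. So the minimizer has the form $M_0+\Pi$, where $M_0$ has no new edges and $\Pi$ fits a valid labelling without $22$. By Lemma 5, the procedure of part (1) computes $N^*$ if we omit the new edges, the hubs, conditions (F0)–(F3) and the requirement of completeness. ∎

## 6 Conclusion and Perspectives

Table 1 collects the results.

| Queries | *DL-Lite*$_{pos}$ | *DL-Lite*$_{core}$ | *DL-Lite*$_{pos}^{\mathcal N^-}$ |
|---|---|---|---|
| connected, self-join-free, linear | in TC⁰ | in P | coNP-hard |
| connected, self-join-free | in TC⁰ | equivalent to Exact Matching | coNP-hard |
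| paths with self-joins | coNP-hard | coNP-hard | coNP-hard |
| disconnected, self-join-free | coNP-hard | coNP-hard | coNP-hard |

*Table 1: Data complexity of COUNT$_\ge$. Upper bounds hold for every fixed TBox and query in the class. Lower bounds hold for some fixed TBox and query.*

For connected queries over *DL-Lite*$_{core}$, coNP-hardness requires a repeated role name, unless NP = RP. Branching and cycles do not cause it, and excluding them does not prevent it. Unrestricted role inclusions cannot be added to the positive results either, since they make even single atoms hard [Bienvenu et al., 2021].

Several questions remain open. With number restrictions, Proposition 7 does not cover trees of diameter at most four. We have not determined whether linear self-join-free queries are exactly rewritable in the presence of disjointness. Finally, the degrees of our polynomials depend on the TBox and the query, so practical rewritings will need further work.
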